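# Stochastic Rising Curricula: Optimal Rates for the Strategic Student Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic student problem, a learner divides $T$ irreversible training steps among $K$ tasks, observes noisy scores along the way, and is judged by its final score. The problem underlies curricula driven by learning progress, whose analysis has so far assumed that progress is known exactly. We solve its noisy version under diminishing returns, with no parametric or smoothness assumption. For independent tasks and noise level $\sigma\le1$, the minimax regret is $\Theta\big(K/T+(\sigma^2K\log(T/K)/T)^{1/3}\big)$, logarithm included. For interacting tasks, the minimax regret against a greedy benchmark is $\widetilde\Theta\big(K/T+(\sigma^2K^3/T)^{1/5}\big)$. The same algorithm approaches $1-1/e$ times the optimal score. This factor is the best possible, and any fixed smaller fraction of a perfect score takes a budget of order exactly $K+\sigma^2K^3$. The main tool is the windowed increment estimator of stochastic rising bandits.

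## 1. Introduction

A system that learns several tasks must decide which one to practice next. Lopes and Oudeyer (2012) formalized this decision as the *strategic student problem*: allocate a training budget so as to maximize the mean final score. When returns are diminishing, a good rule is to train the task whose next step brings the largest *learning progress*. This rule is widely used in automatic curriculum learning (Graves et al., 2017; Matiisen et al., 2017).

However, progress is not observed. Scores lie in $[0,1]$, so a typical step changes a score by $O(K/T)$, while an evaluation has noise of constant order. Moreover, a step cannot be undone, and measuring the progress of a task consumes the budget that the measurement should help to allocate. Matiisen et al. (2017) single out the estimation of progress from noisy scores, together with the resulting exploration problem, and propose heuristics. To the best of our knowledge, how close a learner can get to the best final score has remained open.

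We answer this question with an idea that Metelli et al. (2022) developed for stochastic rising bandits. On a concave curve, the difference between the averages of two adjacent windows of length $h$, divided by $h$, bounds every future increment up to an error of order $\sigma h^{-3/2}$. They project this increment forward to find the arm with the largest cumulative payoff. We use it to decide when a task no longer deserves further steps.

**Original Contribution.** We consider independent tasks, and tasks that interact through a shared learner.

- For independent tasks, we design `LP-UCB`, which does not need to know $T$, and prove that it is minimax optimal up to a universal constant (Theorems 4.1 and 4.2).
- For interacting tasks, we design `LP-Block` and prove that its regret against a greedy benchmark is optimal up to a logarithmic factor (Theorems 5.4 and 5.5).
- We show that `LP-Block` attains the best possible approximation factor, $1-1/e$, and the optimal order of the budget (Theorem 5.2 and Corollary 5.6).

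## 2. Related Works

**Curriculum Learning.** Lopes and Oudeyer (2012) justify the greedy rule when progress is known. They and Graves et al. (2017) feed empirical progress to adversarial bandit algorithms, whose guarantees do not compare the final score with that of another curriculum. Cai et al. (2022) meet the same problem when collecting data for several demographic groups. They prove that greedy is optimal for known separable concave curves and treat unknown curves heuristically. Statistical guarantees exist for parametric multitask estimation (Xu and Tewari, 2021; Cohen et al., 2024), but not for arbitrary learning curves.

**Rising Bandits.** Concave payoff curves have been studied for cumulative reward (Heidari et al., 2016; Metelli et al., 2022), best-arm identification (Mussi et al., 2024), and competitive ratios (Blum and Ravichandran, 2025; Li, 2026). In these problems the optimal policy plays a single arm. Here it splits the budget.

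**Rotting Bandits.** If progress is regarded as a reward, independent tasks form a rotting bandit, whose noiseless case was solved by Heidari et al. (2016). The stochastic bound $\widetilde O(\sigma\sqrt{KT})$ of Seznec et al. (2020) is uninformative here once $\sigma^2T\ge K$, because total progress is at most $K$. We borrow their device of minimizing an index over windows.

**Submodular Maximization.** The factor $1-1/e$ is due to Nemhauser et al. (1978) and, for sequences, to Streeter and Golovin (2008). Minoux (1978) used old increments as upper bounds. Algorithms for noisy evaluations (Hassidim and Singer, 2017; Tajdini et al., 2024) query many candidate solutions, whereas our learner sees only the prefixes of its final solution. Our greedy benchmark adapts the one of Tajdini et al. (2024).

**Irreversible Decisions.** Bandits with monotone actions (Chen, 2021; Salem et al., 2025) also forbid going back. There, the learner may sample the same point repeatedly and is judged by cumulative reward.

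## 3. Problem Setting

There are $K\ge2$ tasks. A *curriculum* is a finite sequence $S$ of tasks, and $F(S)\in[0,1]$ is the score after following it. We write $SS'$ for concatenation, $x_i(S)$ for the number of occurrences of task $i$, and $[u]_+=\max\{u,0\}$. Logarithms are natural. At round $t$, a policy selects a task $I_t$ based on past observations, and $S_t=(I_1,\dots,I_t)$.

**Definition 3.1 (Independent Tasks).** The score is $F(S)=\frac1K\sum_i\mu_i(x_i(S))$ for unknown curves $\mu_i:\{0,1,\dots\}\to[0,1]$. The increments $\gamma_i(l)=\mu_i(l+1)-\mu_i(l)$ are non-negative and non-increasing. The $l$-th step on task $i$ returns $Y_{i,l}=\mu_i(l)+\xi_{i,l}$.

**Definition 3.2 (Interacting Tasks).** The unknown score $F$ and its increments $\gamma_i(S)=F(Si)-F(S)$ satisfy
$$\gamma_i(S)\ge\gamma_i(SS')\ge0,\qquad F(SS')\ge F(S')\qquad\text{for all }i,S,S'.$$
Round $t$ returns $Y_t=F(S_t)+\xi_t$.

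In words, returns diminish and earlier training never hurts. The order of the steps may matter. In both settings, the noise variables are independent, centered and $\sigma^2$-subgaussian, with $\sigma$ known. Our lower bounds use $\mathcal N(0,\sigma^2)$ noise and hold for randomized policies that know $K$, $T$ and $\sigma$.

**Learning Problem.** Let $\mathrm{OPT}=\max_{|S|=T}F(S)$. The regret of a policy $\pi$ is $R(\pi,T)=\mathrm{OPT}-\mathbb E[F(S_T)]$.

**Problem Characterization.** The difficulty of the two settings is governed by
$$n:=T/K,\qquad\rho:=\sigma^2K^3/T.$$
Both algorithms use the increment estimator of Metelli et al. (2022), which maps $2h$ consecutive observations to
$$\Gamma_h(y_1,\dots,y_{2h}):=\frac1{h^2}\sum_{l=1}^h(y_{l+h}-y_l).$$

## 4. Independent Tasks

**Oracle Policy.** An oracle collects the $T$ largest increments. Equivalently, it sets a price per step and trains each task until its increment falls to that price.

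### 4.1 Lower Bound

A learner can notice that a curve has flattened only by training past that point.

**Theorem 4.1.** *There is a universal $n_0$ such that, if $n\ge n_0$ and $\sigma\in[0,1]$, every policy has an instance with independent tasks on which*
$$R(\pi,T)\ge\frac1{72}\left(\frac1n+\Big(\frac{\sigma^2\log n}{n}\Big)^{1/3}\right).$$

The logarithm arises, as in quickest change detection (Lai, 1998), because the curve could flatten at many different places.

### 4.2 Deterministic Setting

When $\sigma=0$, the last observed increment of a task bounds all its future ones. Selecting the largest such increment misplaces $O(1)$ steps per task. Since scores are bounded, the price of a step is $O(1/n)$, and so is the regret.

### 4.3 Stochastic Setting

Short windows detect sudden plateaus, while long windows resolve small differences between tasks. We therefore use all dyadic windows. Call $(l,h)$ *admissible* if $h\in\{1,2,4,\dots\}$ and $2h\le l$, and set
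$$\widehat\gamma_i(l,h):=\Gamma_h(Y_{i,l-2h+1},\dots,Y_{i,l}),\qquad\beta(l,h,a):=2\sigma\sqrt{\frac{a+3\log l}{h^3}}.$$
Let $B_i(0)=B_i(1)=+\infty$. For $l\ge2$, let
$$B_i(l):=\inf_{h,a}\Big\{\big[\widehat\gamma_i(l,h)+\beta(l,h,a)\big]_++e^{-a}\Big\},$$
where $(l,h)$ is admissible and $a\in\{1,2,\dots\}$. The term $e^{-a}$ ensures that a small index can only be certified with high confidence. This removes the need to know the horizon.

> **Algorithm 1 (`LP-UCB`).** At each round $t$, train a task $I_t\in\arg\max_iB_i(x_i(S_{t-1}))$.

**Regret Analysis.**

**Theorem 4.2.** *For independent tasks, every $\sigma\ge0$ and every $T\ge K$,*
$$R(\texttt{LP-UCB},T)\le\frac7n+63\Big(\frac{\sigma^2\log n}{n}\Big)^{1/3}.$$

This matches Theorem 4.1 jointly in $K$, $T$ and $\sigma$. In particular, the regret vanishes whenever the budget per task grows, however many tasks there are.

## 5. Interacting Tasks

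**Oracle Policy.** The oracle greedy policy is no longer optimal, and its score can be sensitive to tiny errors. We therefore use a robust version of that score. For a curriculum $S$ of length $T$ with prefixes $S_t$, let $\Delta_t=F(S_t)-F(S_{t-1})$ and
$$\mathrm{gap}(S):=\sum_{t=1}^T\Big[\min\big\{\tfrac1T,\max_j\gamma_j(S_{t-1})\big\}-\Delta_t\Big]_+,\qquad G:=\min_{|S|=T}\{F(S)+\mathrm{gap}(S)\}.$$
Thus $G$ is the score guaranteed by approximately greedy play once its errors are refunded. A step that gains at least $1/T$ is never counted as an error.

**Proposition 5.1.** $(1-1/e)\,\mathrm{OPT}\le G\le\mathrm{OPT}$.

### 5.1 Non-Learnability and Lower Bounds

Irreversibility alone rules out a factor above $1-1/e$, even with unlimited computation. The construction follows the symmetry-gap principle (Vondrák, 2013).

**Theorem 5.2 (Non-Learnability).** *For every $T$, every $\sigma\ge0$ and every policy, there is an instance with $\mathrm{OPT}\ge1-K^{-1/2}$ and $\mathbb E[F(S_T)]\le1-1/e+K^{-1/2}$.*

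Noise imposes two further limits. Both hold because a slowly varying score carries little information, however the tasks are interleaved (Lemma B.2).

**Theorem 5.3 (Minimum Budget).** *Let $\alpha\in(0,1)$, $K\ge9/\alpha$ and $T\le\max\{\alpha K,(\alpha^2/576)^3\sigma^2K^3\}$. Every policy has an instance with $\mathrm{OPT}=1$ and $\mathbb E[F(S_T)]\le\alpha$.*

**Theorem 5.4.** *Let $T\ge K\ge8$ and $\rho\le1$. Every policy has an instance with $G=\mathrm{OPT}$ and*
$$G-\mathbb E[F(S_T)]\ge\frac1{640}\Big(\frac KT+\rho^{1/5}\Big).$$

### 5.2 Deterministic Setting

The increment of a task may now fall while other tasks are trained, but its last observed value remains an upper bound. If we select the largest such value, the best increment available now is at most one that we have already collected on the selected task. Charging each step to an earlier one leaves only $O(1)$ steps per task unpaid, at a total cost of $O(K/T)$.

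### 5.3 Stochastic Setting

A window must now consist of consecutive steps on one task. We train in blocks, with
$$h:=(\sigma T^2/K)^{2/5},\qquad h_m:=\max\big\{1,\lceil h\log^{1/3}(em)\rceil\big\}.$$

> **Algorithm 2 (`LP-Block`).** Give every task the index $+\infty$. Repeat until round $T$:
> 1. Select a task $i$ of largest index. Suppose this is its $m$-th selection.
> 2. Train it for $2h_m$ consecutive rounds.
> 3. Replace its index by $\widehat\gamma_{i,m}$, the value of $\Gamma_{h_m}$ on the observations of this block.

**Regret Analysis.**

**Theorem 5.5.** *For interacting tasks with $\rho\le1$, `LP-Block` satisfies both*
$$\mathbb E[F(S_T)]\ge G-\frac{4K}T-9\rho^{1/5}\log^{1/2}\frac{eK}\rho,$$
$$\mathbb E[F(S_T)]\ge\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{4K}T-9\rho^{1/5}\log^{1/3}\frac e\rho,$$
*where the last terms are zero if $\sigma=0$.*

The first bound matches Theorem 5.4 up to the logarithm. The second contains no $\log K$, so together with Theorem 5.3 it gives the exact order of the budget.

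**Corollary 5.6.** *Fix $\alpha\in(0,1-1/e)$ and let $K\ge9/\alpha$. There are $c_\alpha,C_\alpha>0$ such that an expected score above $\alpha$ can be guaranteed on all instances with $\mathrm{OPT}=1$ if $T\ge C_\alpha(K+\sigma^2K^3)$, and cannot if $T\le c_\alpha(K+\sigma^2K^3)$.*

**Remark 5.7 (Observing All Scores).** Suppose $F$ is the mean of $K$ task scores, all observed at every round with independent noise. The results of this section then hold with $\sigma^2/K$ in place of $\sigma^2$. For the upper bounds, average the observations. For the lower bounds, let every task score equal $F$, so that the average is a sufficient statistic.

## 6. Discussion and Conclusions

Under diminishing returns, a single noisy training run suffices to follow learning progress almost as well as an oracle. The optimal rates are $T^{-1/3}$ for independent tasks and, against the greedy benchmark, $T^{-1/5}$ for interacting ones, up to logarithms.

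Two quantitative questions remain for interacting tasks. There is a logarithmic gap between Theorems 5.4 and 5.5. Moreover, the exponent $1/5$ is proved optimal against $G$ only, and a faster rate may be possible against the weaker benchmark $(1-1/e)\mathrm{OPT}$. Our model also excludes forgetting and prerequisites, and its randomness comes from evaluation rather than from training.

## References

- Blum, A., Ravichandran, K. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. ALT, 2025.
- Cai, W., et al. Adaptive sampling strategies to construct equitable training datasets. FAccT, 2022.
- Chen, N. Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790, 2021.
- Cohen, O., Meir, R., Weinberger, N. Statistical curriculum learning: An elimination algorithm achieving an oracle risk. arXiv:2402.13366, 2024.
- Graves, A., et al. Automated curriculum learning for neural networks. ICML, 2017.
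- Hassidim, A., Singer, Y. Submodular optimization under noise. COLT, 2017.
- Heidari, H., Kearns, M., Roth, A. Tight policy regret bounds for improving and decaying bandits. IJCAI, 2016.
- Lai, T. L. Information bounds and quick detection of parameter changes in stochastic systems. IEEE Trans. Inf. Theory, 1998.
- Li, X. Prior-free competitive ratios for improving bandits. arXiv:2609.17595, 2026.
- Lopes, M., Oudeyer, P.-Y. The strategic student approach for life-long exploration and learning. ICDL, 2012.
- Matiisen, T., Oliver, A., Cohen, T., Schulman, J. Teacher-student curriculum learning. arXiv:1707.00183, 2017.
- Metelli, A. M., Trovò, F., Pirola, M., Restelli, M. Stochastic rising bandits. ICML, 2022. arXiv:2212.03798.
- Minoux, M. Accelerated greedy algorithms for maximizing submodular set functions. Optimization Techniques, 1978.
- Mussi, M., et al. Best arm identification for stochastic rising bandits. ICML, 2024.
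- Nemhauser, G., Wolsey, L., Fisher, M. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.
- Salem, J., Gupta, S., Kamble, V. Algorithmic challenges in ensuring fairness at the time of decision. Operations Research, 2025.
- Seznec, J., Ménard, P., Lazaric, A., Valko, M. A single algorithm for both restless and rested rotting bandits. AISTATS, 2020.
- Streeter, M., Golovin, D. An online algorithm for maximizing submodular functions. NeurIPS, 2008.
- Tajdini, A., Jain, L., Jamieson, K. Nearly minimax optimal submodular maximization with bandit feedback. NeurIPS, 2024.
- Vondrák, J. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
- Xu, Z., Tewari, A. On the statistical benefits of curriculum learning. arXiv:2111.07126, 2021.

## A. Proofs and Derivations

### A.1 Proofs of Section 4

Write $N_i=x_i(S_T)$.

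**Proof of Theorem 4.1.** Set
$$\lambda=\frac1{4n},\qquad h=\max\{1,\lfloor(\sigma^2n^2\log n)^{1/3}\rfloor\},\qquad D=\Big\lfloor\frac n{2h}\Big\rfloor.$$
Since $\sigma\le1$, we can choose $n_0$ so that $D\ge\max\{16,n^{1/6}\}$.

For $i\le\lfloor K/2\rfloor$, let $\mu_i(l)=2\lambda\min\{l,\nu_i\}$, with the $\nu_i$ independent and uniform on $\{2h,4h,\dots,2Dh\}$. The other tasks have $\mu_i(l)=\min\{1,\lambda l\}$, and together they offer at least $T$ increments equal to $\lambda$. With sums over $i\le\lfloor K/2\rfloor$, we have $\sum\nu_i\le T$ and
$$K\,\mathrm{OPT}\ge\lambda T+\lambda\sum\nu_i,\qquad KF(S_T)\le\lambda T+\lambda\sum\big(2\min\{N_i,\nu_i\}-N_i\big).$$
Therefore
$$\mathrm{OPT}-F(S_T)\ge\frac\lambda K\sum|N_i-\nu_i|.\tag{1}$$

Fix such an $i$. Condition on the policy's random seed and on the entire observation sequences of the other tasks. Let $P_j$ be the law of $(Y_{i,l})_l$ when $\nu_i=2jh$, and let $P_\infty$ be its law when the means are $2\lambda l$. The events $E_j=\{|N_i-2jh|<h\}$ are disjoint, so $\frac1D\sum_jP_\infty(E_j)\le1/D$.

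Whether $N_i\le l$ is determined by $Y_{i,1},\dots,Y_{i,l}$: run the policy until it either ends or requests step $l+1$ of task $i$. Hence $E_j$ depends only on the first $2jh+h-1$ observations. On these, $P_j$ and $P_\infty$ coincide if $h=1$. Otherwise their Kullback–Leibler divergence is
$$\sum_{l=1}^{h-1}\frac{(2\lambda l)^2}{2\sigma^2}\le\frac{h^3}{24\sigma^2n^2}\le\frac{\log n}{24}.$$

Let $p=\frac1D\sum_jP_j(E_j)$. Data processing, joint convexity, and the bound $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ for Bernoulli laws give
$$p\le\frac{(\log n)/24+\log2}{\log D}\le\frac12.$$
Thus $\mathbb E|N_i-\nu_i|\ge h/2$. By (1) and $\lfloor K/2\rfloor\ge K/3$, the average regret is at least $h/(24n)$. The claim follows from $\max\{1,\lfloor u\rfloor\}\ge(1+u)/3$. ∎

**Proof of Theorem 4.2.** The bound is trivial for $n\le7$, so let $n>7$. Then $N_i\ge2$ for all $i$. Define the price
$$\theta:=\min_{t\le T}B_{I_t}(x_{I_t}(S_{t-1}))\in[0,\infty).$$
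Considering the last step on task $i$, and the round attaining the minimum, we obtain
$$B_i(N_i-1)\ge\theta,\qquad B_i(l_i)\le\theta\ \text{ for some }2\le l_i\le N_i.\tag{2}$$

*(i) Concentration.* By Lemma B.1, $\widehat\gamma_i(l,h)=\widetilde\gamma_i(l,h)+\eta_i(l,h)$, where
$$\gamma_i(l-1)\le\widetilde\gamma_i(l,h)\le\gamma_i(l-2h+1),\qquad\Pr\big(\pm\eta_i(l,h)>\beta(l,h,a)\big)\le l^{-3}e^{-a}$$
for every real $a\ge0$. Each $l$ has at most $l/2$ admissible windows, and $\sum_{l\ge2}l^{-2}/2\le1/3$.

Let $Z_i$ be the least $z\ge0$ such that $\eta_i(l,h)\le\beta(l,h,z)$ for all admissible pairs. A union bound gives $\Pr(Z_i>z)\le e^{-z}/3$, so $\mathbb EZ_i\le1/3$.

Let $O_i$ be the event that $\eta_i(l,h)\ge-\beta(l,h,a)$ for all admissible pairs and all integers $a$ with $e^{-a}\le3/n$. Similarly,
$$\Pr(O_i^c)\le\frac13\cdot\frac{3/n}{1-e^{-1}}\le\frac2n.$$

*(ii) Steps bought above their value.* Let $a^*=\lceil2\log n\rceil$ and $b_i^2=8\sigma^2(Z_i+a^*+6\log N_i)$, with $b_i\ge0$. For $3\le j\le N_i$, take the largest power of two $h$ with $2h\le j-1$. Then $(N_i-1,h)$ is admissible and $h\ge j/4$. Using $(h,a^*)$ in the first inequality of (2),
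$$\theta\le\gamma_i(N_i-2h)+b_ih^{-3/2}+n^{-2}\le\gamma_i(N_i-j)+8b_ij^{-3/2}+n^{-2}.$$
Consequently,
$$W_i:=\sum_{l=0}^{N_i-1}[\theta-\gamma_i(l)]_+\le2\theta+\frac{N_i}{n^2}+\int_0^\infty\min\{\theta,8b_iu^{-3/2}\}\,du=2\theta+\frac{N_i}{n^2}+12(b_i^2\theta)^{1/3}.$$
Let $b^2=\frac1K\sum_ib_i^2$. Jensen's inequality gives
$$\frac1K\sum_iW_i\le w(\theta):=2\theta+\frac1n+12(b^2\theta)^{1/3},\qquad\mathbb Eb^2\le8\sigma^2\Big(\frac43+8\log n\Big)\le70\sigma^2\log n.$$

*(iii) The price is small.* We have $\theta N_i\le\mu_i(N_i)-\mu_i(0)+W_i\le1+W_i$. Averaging over tasks, $\theta n\le1+w(\theta)$.

Suppose that $w(2/n)<1$. If $\theta>2/n$, then concavity and non-negativity of $w$ give $w(\theta)\le\frac{\theta n}2w(2/n)<\frac{\theta n}2$. This implies $\theta n<2$, a contradiction. Hence $\theta\le2/n$.

*(iv) Regret decomposition.* Still suppose that $w(2/n)<1$, and let $(N_i^*)$ be an optimal allocation. Since both allocations sum to $T$,
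$$\mathrm{OPT}-F(S_T)=\frac1K\sum_i\big(\mu_i(N_i^*)-\mu_i(N_i)-\theta(N_i^*-N_i)\big).$$
A summand with $N_i^*\le N_i$ is at most $W_i$. A summand with $N_i^*>N_i$ is at most $1$, and it is non-positive on $O_i$.

To see the last claim, note that $B_i(l_i)\le\theta\le2/n$. The infimum defining $B_i(l_i)$ can therefore be restricted to $e^{-a}\le3/n$. On $O_i$, every remaining term is at least $\gamma_i(l_i-1)$. Thus $\gamma_i(l)\le\theta$ for all $l\ge N_i$.

We conclude that
$$\mathrm{OPT}-F(S_T)\le w(2/n)+\frac1K\sum_i\mathbf 1\{O_i^c\}.$$
This also holds trivially when $w(2/n)\ge1$. Taking expectations, the regret is at most $7/n+12(140\,\sigma^2\log n/n)^{1/3}$, and $12\cdot140^{1/3}<63$. ∎

### A.2 Proofs of Section 5

**Proof of Proposition 5.1.** Let $S^*$ be optimal and put $p_j=x_j(S^*)/T$. For any $S$ of length $T$, let $d_t=\mathrm{OPT}-F(S_t)\in[0,1]$. By Definition 3.2,
$$\frac{d_t}T\le\frac{F(S_tS^*)-F(S_t)}T\le\sum_jp_j\gamma_j(S_t).\tag{3}$$
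Moreover, $d_t=d_{t-1}-\Delta_t\le(1-\frac1T)d_{t-1}+[d_{t-1}/T-\Delta_t]_+$. Iterating,
$$F(S)\ge\Big(1-\frac1e\Big)\mathrm{OPT}-\sum_{t=1}^T\Big[\frac{d_{t-1}}T-\Delta_t\Big]_+.\tag{4}$$
By (3) and $d_t\le1$, the last sum is at most $\mathrm{gap}(S)$. This proves the first inequality. The second holds because a greedy curriculum has zero gap. ∎

**Proof of Theorem 5.2.** Let $\delta=K^{-1/2}$. Define $\psi(u)=e^{-u}$ for $u\le\delta$, and $\psi(u)=e^{-\delta}[1+\delta-u]_+$ for $u\ge\delta$. For a uniformly random task $s$, set
$$F(S)=1-\psi\big(x_s(S)/T\big)\prod_{j\ne s}e^{-x_j(S)/T}.$$
Every factor is non-negative, non-increasing and convex, so Definition 3.2 holds. Training only $s$ shows that $\mathrm{OPT}\ge1-\delta$.

Run the policy, with the same seed and noise, on the score $1-e^{-|S|/T}$. That run is independent of $s$, and it gives more than $\delta T$ steps to at most $1/\delta$ tasks. Unless $s$ is one of them, the two runs coincide and $F(S_T)=1-1/e$. The exception has probability at most $1/(\delta K)=K^{-1/2}$. ∎

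**Proof of Theorem 5.3.** If $T\le\alpha K$, take $F(S)=\min\{1,x_s(S)\}$ for a uniformly random task $s$. Coupling with the run on the zero score gives $\mathbb EF(S_T)\le T/K\le\alpha$.

Otherwise $\rho^{-1/3}\le\alpha^2/576$. Let $q=\lceil8/\alpha\rceil\le9/\alpha$, and form $J=\lfloor K/q\rfloor$ disjoint groups of $q$ tasks. Then $K/(2q)\le J\le T$. Draw a task $s_g$ uniformly from each group $g$, independently, and set
$$\nu=\lfloor T/J\rfloor,\qquad\kappa=\frac1{J\nu}\le\frac2T,\qquad F(S)=\kappa\sum_g\min\{\nu,x_{s_g}(S)\}.$$
Definition 3.2 holds and $\mathrm{OPT}=1$. Lemma B.2 and $\nu\le2qT/K$ give
$$\mathbb EF(S_T)\le10\nu\Big(\frac2{\sigma T}\Big)^{2/3}+\frac4q\le32q\rho^{-1/3}+\frac\alpha2\le\alpha.\qquad∎$$

**Proof of Theorem 5.4.** Form $J=\lfloor K/8\rfloor\ge K/16$ disjoint groups of $8$ tasks. Given an integer $\nu\ge1$ with $J\nu\le T$, consider $P=\lceil T/(J\nu)\rceil$ consecutive phases of $J\nu$ rounds. Let $\kappa=J\nu/(4T^2)$, so that $P\kappa\le1/(2T)$.

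For each phase and each group, independently draw a secret task uniformly from the group. A step is *useful* if it is one of the first $\nu$ steps of the phase on a given secret task of that phase. Let $V(S)$ count the useful steps. Set $f(0)=0$, and let $f(t)-f(t-1)$ equal $\frac1{2T}+(P-p)\kappa$ in phase $p$ and $\frac1{2T}$ after phase $P$. Define
$$F(S)=\min\{1,f(|S|)+\kappa V(S)\}.$$

*(i) The instance is valid.* Truncation at $1$ preserves Definition 3.2, so consider $f+\kappa V$. Within a phase, a task can only lose its bonus $\kappa$. Between phases, the base increment falls by $\kappa$. Hence increments are non-increasing.

Prepending one step to a curriculum moves at most one step out of each phase. It therefore lowers $\kappa V$ by at most $P\kappa\le1/(2T)$, while it raises $f$ by at least $1/(2T)$. By induction, $F(SS')\ge F(S')$.

*(ii) The benchmark.* All increments are at most $1/T$, so truncation plays no role up to round $T$. At every such round, some secret task has received fewer than $\nu$ steps in the current phase, so a useful step is available. Thus $\mathrm{gap}(S)=\kappa(T-V(S))$ and $G=\mathrm{OPT}=f(T)+\kappa T$. If $\mathbb EV(S_T)\le T/2$, the regret is at least
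$$\frac{\kappa T}2=\frac{J\nu}{8T}\ge\frac{K\nu}{128\,T}.\tag{5}$$

*(iii) The choice $\nu=1$.* Reveal the noiseless scores, which can only help the policy. Fix a phase and a group whose secret has not yet been found. After $k$ distinct tasks of the group have failed, a further step in it is useful with probability at most $1/(8-k)$.

Steps with $k\le4$ thus contribute at most $T/4$ to $\mathbb EV(S_T)$. A useful step with $k\ge5$ requires six steps in its phase and group, so there are at most $T/6$ of those. Hence (5) applies and gives $K/(128T)$.

*(iv) The choice $\nu=\lfloor h/2\rfloor$.* Here $h=(\sigma T^2/K)^{2/5}=T\rho^{1/5}/K$. If $h\ge2$, then $\nu\ge h/4$, $J\nu\le T$ and $\kappa/\sigma\le\nu/(32h^{5/2})$. Lemma B.2 yields
$$\frac{\mathbb EV(S_T)}T\le\frac{5(\nu/h)^{5/3}}{32^{2/3}}+\frac14\le\frac5{32}+\frac14<\frac12.$$
So (5) gives $\rho^{1/5}/512$. If $h<2$, this value is already below the bound in (iii).

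Finally, $\max\{u/128,v/512\}\ge(u+v)/640$. ∎

**Proof of Theorem 5.5.** Let $M_i$ be the number of blocks of task $i$ started by round $T$, and put $h_0=h_{-1}=0$. For the analysis, let the last block run to completion.

By Lemma B.1, $\widehat\gamma_{i,m}=\widetilde\gamma_{i,m}+\eta_{i,m}$, where $\widetilde\gamma_{i,m}$ is a convex combination of increments collected in that block. Given the history at the start of the block, $\eta_{i,m}$ is $2\sigma^2/h_m^3$-subgaussian. Let $Z_j=\max_{m\le M_j}[-\eta_{j,m}]_+$, with $Z_j=0$ if $M_j=0$.

*(i) Optimism.* Suppose that block $m\ge3$ of task $i$ starts at round $t\le T$. Its index $\widehat\gamma_{i,m-1}$ is finite and maximal, so every task $j$ has completed a last block $m_j$. By diminishing returns,
$$\gamma_j(S_{t-1})\le\widetilde\gamma_{j,m_j}\le\widehat\gamma_{j,m_j}+Z_j\le\widehat\gamma_{i,m-1}+Z_j.$$
We treat the two claims together, using either of the choices

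- (a) $r_t=\min\{1/T,\max_j\gamma_j(S_{t-1})\}$ and $Z=\max_jZ_j$;
- (b) $r_t=d_{t-1}/T$ and $Z=\sum_jp_jZ_j$, with $d_t$ and $p_j$ as in (3).

In both cases, $1/T\ge r_1\ge\dots\ge r_T\ge0$. At the start of the block above, $r_t\le\widehat\gamma_{i,m-1}+Z$.

*(ii) Charging.* Every round $t'$ in block $m-2$ of task $i$ satisfies $\Delta_{t'}\ge\widetilde\gamma_{i,m-1}$ and $r_{t'}\ge r_t$. Hence
$$r_t\le\min\{r_{t'},\Delta_{t'}\}+|\eta_{i,m-1}|+Z.$$
The sum of $r$ over the rounds of block $m$, up to round $T$, is therefore at most
$$2h_mr_t\le\frac{2(h_m-h_{m-2})}T+\sum_{t'\in\text{ block }m-2}\min\{r_{t'},\Delta_{t'}\}+2h_{m-2}\big(|\eta_{i,m-1}|+Z\big).$$
For $m\le2$, the first term alone is an upper bound. Each round is charged at most once, and $[r-\Delta]_+=r-\min\{r,\Delta\}$. Summing over blocks and telescoping,
$$\sum_{t=1}^T[r_t-\Delta_t]_+\le\frac4T\sum_ih_{M_i}+\sum_i\sum_{m=2}^{M_i}2h_{m-1}|\eta_{i,m}|+TZ.\tag{6}$$
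If $\sigma=0$, the right-hand side is at most $4K/T$, and we go to (iv). Otherwise, note that $Kh/T=\sigma Th^{-3/2}=\rho^{1/5}$.

*(iii) The three terms.* Each completed block has at least $2h$ rounds, so
$$\frac1K\sum_i\max\{M_i,1\}\le1+\frac T{2Kh}\le\frac32\rho^{-1/5}.$$
By Jensen's inequality, the first term of (6) is at most
$$\frac{4K}T+4\rho^{1/5}\Big(\frac32\log\frac e\rho\Big)^{1/3}.$$

For the second term, condition on the history at the start of block $m$. The conditional mean of $|\eta_{i,m}|$ is at most $\sqrt2\,\sigma h^{-3/2}$. The lengths $2h_{m-1}$ belong to distinct completed blocks and sum to at most $T$. Hence this term has expectation at most $\sqrt2\,\rho^{1/5}$.

For the third term, let $v=2\sigma^2/h^3$. Since $h_m^3\ge h^3\log(em)$, for $u\ge2$ we have
$$\Pr(Z_j>u\sqrt v)\le\sum_{m\ge1}(em)^{-u^2/2}\le1.65\,e^{-u^2/2}.$$
For any fixed set of $k$ tasks, a union bound and integration from $u_0=\sqrt{4+2\log k}$ give
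$$\mathbb E\max_jZ_j\le\sqrt v\,(u_0+0.12)\le3\sigma h^{-3/2}\sqrt{\log(ek)}.$$
Thus $T\,\mathbb EZ\le3\rho^{1/5}\sqrt{\log(eK)}$ in case (a). In case (b), the weights $p_j$ are deterministic, so the bound with $k=1$ gives $T\,\mathbb EZ\le3\rho^{1/5}$.

*(iv) Conclusion.* We have $4(3/2)^{1/3}+\sqrt2+3<9$. In case (a), the left-hand side of (6) is $\mathrm{gap}(S_T)\ge G-F(S_T)$, which proves the first claim. In case (b), the second claim follows from (4). ∎

## B. Technical Lemmas

The first lemma isolates the properties of the increment estimator that underlie the analysis of Metelli et al. (2022).

**Lemma B.1.** *Let $y_l=u_l+\xi_l$ for $l\le2h$, with $u_l$ deterministic and $\xi_l$ independent, centered and $\sigma^2$-subgaussian. Then $\Gamma_h(y)=\Gamma_h(u)+\eta$, where $\Gamma_h(u)$ is a convex combination of the increments $u_{l+1}-u_l$, and $\eta$ is $2\sigma^2/h^3$-subgaussian.*

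*Proof.* Each of the $h$ differences $u_{l+h}-u_l$ is a sum of $h$ increments. The error $\eta$ is a sum of $2h$ independent noise variables with weights $\pm h^{-2}$. ∎

**Lemma B.2.** *Consider finitely many cells, each with $q$ slots. Every step falls in at most one slot, determined by its round and its task. Each cell has one secret slot, drawn uniformly and independently. For an integer $\nu\ge1$, let*
$$V(S)=\sum_{\text{cells}}\min\{\nu,\ \text{number of steps of }S\text{ in the secret slot}\}.$$
*Suppose that a policy observes $Y_t=f(t)+\kappa V(S_t)+\xi_t$, where $f$ is known, $\kappa,\sigma>0$, and the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$. Then*
$$\mathbb EV(S_T)\le T\big(5\nu(\kappa/\sigma)^{2/3}+2/q\big).$$

*Proof.* Since $V(S_T)\le T$, we may assume $\kappa\le\sigma$. We may also take $f=0$ and fix the policy's random seed. Let $I$ be the mutual information between the secrets and $(Y_1,\dots,Y_T)$.

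Let $w=\lceil(\sigma/\kappa)^{2/3}\rceil\le2(\sigma/\kappa)^{2/3}$ and $\widehat Y_t=\frac1w\sum_{l=1}^wY_{t-l}$, with $Y_t=0$ for $t\le0$. The signal starts at zero and changes by at most $\kappa$ per round, so
$$\mathbb E\big(\kappa V(S_t)-\widehat Y_t\big)^2\le2\kappa^2w^2+2\sigma^2/w.$$
Mutual information is at most the average divergence from any fixed reference law. Take the law under which $Y_t$, given the past, is $\mathcal N(\widehat Y_t,\sigma^2)$. The chain rule gives
$$I\le\sum_{t=1}^T\frac{\mathbb E(\kappa V(S_t)-\widehat Y_t)^2}{2\sigma^2}\le T\Big(\frac{\kappa^2w^2}{\sigma^2}+\frac1w\Big)\le5T(\kappa/\sigma)^{2/3}.$$

Now fix a curriculum $S$ of length $T$ and draw the secrets independently of it. Then $V(S)/\nu$ is a sum of independent $[0,1]$-valued variables with total mean at most $T/(q\nu)$. Since $e^u\le1+(e-1)u$ on $[0,1]$,
$$\log\mathbb Ee^{V(S)/\nu}\le\frac{2T}{q\nu}.$$
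The curriculum $S_T$ is a function of the observations. The Donsker–Varadhan inequality, applied to the joint law of secrets and observations against the product of its marginals, therefore yields
$$\frac{\mathbb EV(S_T)}\nu\le I+\frac{2T}{q\nu}.$$
Substituting the bound on $I$ completes the proof. ∎
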